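# Completeness of Genetic Algorithms on Bit Strings: a Black-Box Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study genetic algorithms (GAs) on $\{0,1\}^n$ whose choice of parents and survivors may depend arbitrarily on the exact function values seen so far, but never on the strings. First, we show that the classical operators can imitate every black-box algorithm, at a cost per evaluation that is polynomial in $n$. Bitwise mutation and one-point crossover do so with a population of constant size, on every class of functions closed under complementing variables. If the class is also closed under permuting variables, then mutation and uniform crossover do so with $\log_2 n+O(1)$ individuals. The same holds for every gene-wise multi-parent operator that is not a parity. Secondly, we show that this size is sharp: no unbiased operators, with any number of parents, achieve such an imitation with $\log_2 n-3\log_2\log_2 n$ individuals. Parities fail even with $(n/12)^{1/4}$ individuals.

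## INTRODUCTION

Eiben, Aarts & van Hee (1991) divided a GA into choice, production and selection, allowed any number of parents, and obtained simulated annealing (SA) as the case of a single individual. They asked what these components must satisfy for an optimum to be found. Their conditions guarantee eventual success, which requires neither recombination nor a sizeable population. We ask the question with time taken into account: which operators, and how many individuals, enable a GA to find an optimum with polynomially many evaluations whenever any search algorithm can? We call such a set of components complete.

Our framework is the black-box complexity of Droste, Jansen & Wegener (2006). As in Lehre & Witt (2012), selection remembers function values but cannot inspect strings. The closest result we know is that of Rowe & Vose (2011): unbiased algorithms are as strong as unrestricted ones on symmetric classes, provided that the operators may be designed freely and may use all earlier search points as parents. Work on restricted operators has mostly treated particular functions, Jansen & Wegener (2005), Doerr et al. (2011), or operators guided by the problem, Brandenberger, Doron-Arad & Mossel (2026). Here the function is arbitrary, the operators are the fixed classical ones, and the required population size is determined. Our lower bounds allow unlimited memory for function values, unlike the memory-restricted model of Doerr & Winzen (2014).

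Several ingredients are borrowed. Addressing positions by logarithmically many strings appears in Doerr & Winzen (2012) and Bulanova & Buzdalov (2018). Learning about an individual by sampling its offspring is used by Doerr, Doerr & Kötzing (2014), and counting genes through offspring variance goes back to Castle (1921). Restarting a simulation whenever a new relevant variable appears follows Blum, Hellerstein & Littlestone (1995). Cutting a run into intervals to obtain a time-space bound follows Borodin & Cook (1982). The main new step is Lemma 3, by which one individual gives access to all variables discovered so far.

## 1 THE BLIND GENETIC ALGORITHM

Let $S=\{0,1\}^n$, $n\ge2$, and let $f:S\to\mathbb R$ be the function to be minimized. Positions are called *loci*, and $x\oplus e_i$ is $x$ with locus $i$ flipped. A *black-box algorithm* is a randomized algorithm that evaluates $f$ at strings of its own choice. It need not repeat an evaluation, so we assume that it makes $T\le 2^n$ of them.

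A *blind GA with population size* $\mu$ creates and evaluates one uniformly random individual in its first step, and continues as follows.

```
WHILE NOT stop DO
  BEGIN
    Pick an operator and a list of parents (repetitions allowed)
    Create one child, evaluate it and insert it
    Discard individuals until at most μ are left
  END
```

All decisions are taken by a randomized *controller*. It refers to individuals by their dates of birth and remembers all values and decisions, but it never sees a string. An optimum is *found* when it is evaluated. With one more place the best individual can be kept, which makes selection conservative in the sense of Eiben, Aarts & van Hee (1991).

*Mutation* flips each locus independently with probability $1/n$.

*One-point crossover* produces $x|y$, which has its first $c$ bits from $x$ and the others from $y$, with $c$ uniform in $\{0,\dots,n\}$. The controller is not told $c$. The version with $1\le c\le n-1$ can imitate this one, since crossing a parent with itself copies it.

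A *gene-wise operator* is given by a function $p:\{0,1\}^k\to[0,1]$, independent of $n$, such that $p(0,\dots,0)=0$ and $p(\bar c)=1-p(c)$, where $\bar c$ is the complement of $c$. Independently at each locus, the child receives a 1 with probability $p(c)$, where $c$ lists the bits of the $k$ parents there. The operator is a *parity* if $p$ is the sum modulo 2 of an odd number of its arguments. Copying one parent is a parity.

**Example 1**

The *$\alpha$-crossover*, $0<\alpha<1$, takes each bit from the second parent with probability $\alpha$ and otherwise from the first. For $\alpha=1/2$ it is uniform crossover. It is gene-wise and not a parity. The same is true of uniform scanning and of majority voting among three or more parents with random tie-breaking, cf. Eiben, Raué & Ruttkay (1994). □

A *shift* is a map $x\mapsto x\oplus z$. A *symmetry* is a permutation of the loci followed by a shift. An operator is *unbiased* if applying a symmetry to all parents has the same effect, in distribution, as applying it to the child. Mutation and gene-wise operators are unbiased. One-point crossover has this property for shifts.

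If the operators commute in this sense with a symmetry $g$, then applying $g$ to all individuals turns a run on $f\circ g$ into a run on $f$. We call this *invariance*. A blind GA thus performs equally on $f$ and $f\circ g$, and its competitors should be required to solve both. A class of functions is *symmetric* if it is closed under $f\mapsto f\circ g$ for all symmetries $g$.

A set of operators is *complete with population size* $\mu(n)$ if there is a polynomial $q$ with the following property. Whenever a black-box algorithm finds an optimum of each member of a symmetric class within $T$ evaluations with probability at least $3/4$, some blind GA with these operators and this population size does so within $q(n,T)$ steps with probability at least $1/2$.

**Example 2**

SA with random one-bit moves and any cooling schedule is a blind GA with an unbiased operator and $\mu=1$. Keeping the best solution seen gives $\mu=2$. □

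## 2 COMPLETENESS OF THE CLASSICAL OPERATORS

Up to and including Theorem 1, the GA has mutation and one crossover, either one-point crossover or an $\alpha$-crossover. Constants may depend on $\alpha$. The first individual $o$ is kept forever. When the controller learns or prescribes "the bit of $x$ at $i$", we mean $x_i\oplus o_i$.

We say that the controller *can* perform a task if, for each $\delta\in(0,1/2)$, it has a routine with error probability at most $\delta$ that takes $\mathrm{poly}(n,\log(1/\delta))$ steps and $O(1)$ additional places in the population. Our routines call each other to bounded depth, so these bounds survive composition. When analysing a routine we assume that its subroutines do not err.

The controller can copy individuals. By Hoeffding's inequality it can estimate the mean of a repeatable observation in $[0,n^2]$ to any fixed inverse-polynomial accuracy. It can also create a uniformly random string, with error measured in total variation, because $k$ successive mutations flip each locus independently with probability $(1-(1-2/n)^k)/2$.

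A *transfer from $y$ to $x$* is a descendant of $x$ and $y$ that takes every bit from one of them and, for each $j$, takes exactly locus $j$ from $y$ with probability at least $\gamma/n^2$. Here $\gamma>0$ is a constant. For one-point crossover, $(x|y)|x$ is a transfer: consider the cuts $j-1$ and $j$. For $\alpha$-crossover we cross $x$ with $y$, then $x$ with the result, and so on, $k$ times in all. Each locus then comes from $y$ independently with probability $\rho=\alpha^k$. We call this a *dilution at rate* $\rho$. It is a transfer if $\alpha/(2n)<\rho\le 1/(2n)$.

Let $x$ have a property $P$ that the controller can test. The *approach from $x$ to $y$ under $P$* starts with $z=x$. In each trial it makes a transfer from $y$ to $z$, and the result replaces $z$ if it has $P$. Thus $z$ always has $P$ and agrees with $y$ wherever $x$ does. We call $z$ *stuck* if $z\oplus e_j$ lacks $P$ for every $j$ with $z_j\ne y_j$.

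**Lemma 1**

a) If an approach is stopped after a number of trials drawn uniformly from $\{0,\dots,R-1\}$, then $z$ is stuck with probability $1-O(n^3/R)$.

b) If the controller can test whether two individuals agree at locus $i$, then it can produce $x\oplus e_i$ from any individual $x$.

**Proof**

The distance from $z$ to $y$ never grows. While $z$ is not stuck, each trial reduces it with probability at least $\gamma/n^2$. So the expected number of trials begun with $z$ not stuck is at most $n^3/\gamma$, which gives (a).

For (b), create mutants of $x$ until one differs from $x$ at $i$. Approach from this mutant to $x$ under the property of differing from $x$ at $i$. The only stuck state is $x\oplus e_i$, and it is never left. By Markov's inequality each series of $\lceil 2n^3/\gamma\rceil$ trials reaches it with probability at least $1/2$. □

The *sensitive set* of $u$ is

$$D(u)=\{\,i \mid f(u\oplus e_i)\ne f(u)\,\}.$$

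The controller refers to loci by *labels*. With one-point crossover the label of a locus is its position. With $\alpha$-crossover we keep $\lceil\log_2(n+1)\rceil$ *label strings*, initially copies of $o$. Their bits at a locus form its label in binary, and 0 means that no label has been assigned yet.

**Lemma 2**

Given individuals $u$ and $y$, the controller can find the labels of all loci in $D(u)$, assigning unused labels where necessary, and the bits of $y$ at these loci. It can also overwrite $y$ on $D(u)$ with prescribed bits, leaving the other loci unchanged.

**Proof**

The second assertion follows from the first and Lemma 1(b).

*One-point crossover.* Let $t$ be an individual with $f(t)\ne f(u)$. Repeatedly form $t|u$ or $u|t$, each with probability $1/2$, and replace $t$ by the child if its value differs from $f(u)$. Every change brings $t$ closer to $u$, and every possible child has probability at least $1/(2n+2)$. So after $O(n^2\log(n/\delta))$ trials no further change is possible, except with probability $\delta$.

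Let $a\le b$ be the first and last positions at which $t$ now differs from $u$. Every child other than $t$ itself has value $f(u)$. Hence

$$\mathbb P[f(u|t)\ne f(u)]=\frac{a}{n+1},\qquad \mathbb P[f(t|u)\ne f(u)]=\frac{n+1-b}{n+1}.$$

The controller determines $a$ and $b$ by sampling, and reports $a$ if $a=b$. A reported locus lies in $D(u)$, and the original $t$ differs from $u$ there. Conversely, if the original $t$ is $u\oplus e_i$ with $i\in D(u)$, then $i$ is reported.

A mutant of $u$ equals $u\oplus e_i$ with probability at least $1/(en)$. Applying the routine to polynomially many mutants, skipping those of value $f(u)$, therefore yields $D(u)$. Applying it to polynomially many transfers from $y$ to $u$ yields $\{i\in D(u)\mid y_i\ne u_i\}$. Finally we do the same with $o$ in place of $y$.

*$\alpha$-crossover.* For any individual $x$ let $N(x)$ be the number of $i\in D(u)$ with $x_i\ne u_i$. Let $z$ be a dilution from $x$ to $u$ at a rate $\rho$ with $\alpha/(8n^2)<\rho\le1/(8n^2)$. The outcomes taking exactly one locus from $x$ contribute $N(x)\rho(1-\rho)^{n-1}$ to the probability that $f(z)\ne f(u)$. Those taking two or more contribute at most $n^2\rho^2/2$. Thus

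$$\bigl|\mathbb P[f(z)\ne f(u)]-\rho N(x)\bigr|\le n^2\rho^2\le\rho/8,$$

and the controller can determine the integer $N(x)$.

Suppose that $N(t)=1$, and let $i$ be the locus counted. If $w$ is a child of $t$ and $x$, then $N(w)$ has variance $\alpha(1-\alpha)d$, where $d$ is the number of loci of $D(u)$ at which $t$ and $x$ differ. So the controller can determine $d$. We have $d=N(x)-1$ if $x_i\ne u_i$, and $d=N(x)+1$ otherwise. While it holds $u$ and $t$, the controller can therefore compare any individuals at $i$, and by Lemma 1(b) it can flip this locus in any individual. In particular it can read the label of $i$, write an unused label if it reads 0, and read the bit of $y$.

We do this for each $t$ with $N(t)=1$ among $O(n\log(n/\delta))$ mutants of $u$. Except with probability $\delta$, every locus of $D(u)$ is met. □

Different loci may be sensitive at very different strings, and these may be hard to find again. Keeping one string for each locus could take $n$ places. We avoid this by arranging the strings so that each can rebuild its predecessor.

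A *chain* consists of strings $u_0=o,u_1,\dots,u_k$ and loci $i_r\in D(u_r)$ such that, for $1\le r\le k$, the strings $u_r$ and $u_{r-1}$ agree outside

$$D_r=D(u_r)\cup D(u_r\oplus e_{i_r}).$$

Its *range* is $K=D_1\cup\dots\cup D_k$. The controller *holds* the chain if $u_k$ is in the population and it has recorded, for each $r$, the label of $i_r$, the labels of $D_r$ and the bits of $u_{r-1}$ on $D_r$.

**Lemma 3**

Let the controller hold a chain with $k\le n$ and range $K$.

a) It can overwrite any individual on $K$ with prescribed bits, leaving the other loci unchanged.

b) Given individuals $v,v'$ that agree on $K$ and have different values, it obtains a chain with one more link and a strictly larger range. This takes $O(1)$ additional places and $\mathrm{poly}(n,1/\delta)$ steps, with error probability at most $\delta$.

**Proof**

a) Start with a copy of $u_k$ and proceed as follows for $r=k,\dots,1$. From $u_r$ produce $u_r\oplus e_{i_r}$ by Lemma 2. With these two individuals, Lemma 2 permits writing on $D_r$. Write the prescribed bits on $D_r$ into the given individual. Write the recorded bits into a copy of $u_r$, which thereby becomes $u_{r-1}$. Then discard the two individuals used for writing.

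b) Approach from $v$ to $v'$ under the property of having value $f(v)$, and obtain a stuck $z$ by Lemma 1(a). Then $z\ne v'$. Every locus at which they differ lies outside $K$, and it lies in $D(z)$ because $z$ is stuck. By Lemma 2 the controller finds some $i\in D(z)\setminus K$.

Keeping $z$, the controller can flip locus $i$ in any individual. So it can test the property

$$Q(x):\quad f(x)\ne f(x\oplus e_i).$$

Approach from a copy of $z$ to $u_k$ under $Q$, and obtain a stuck $u$. Then $i\in D(u)$. Let $j$ be a locus at which $u$ and $u_k$ differ. If $j$ were in neither $D(u)$ nor $D(u\oplus e_i)$, we would have

$$f(u\oplus e_j)=f(u)\ne f(u\oplus e_i)=f(u\oplus e_j\oplus e_i).$$

Then $u\oplus e_j$ would have $Q$, although $u$ is stuck. Hence $u_{k+1}=u$ and $i_{k+1}=i$ extend the chain, and the range gains $i$. The controller records the required data by Lemma 2, after which $u_k$ is no longer needed. □

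We now come to the main result. No assumption is made on $f$.

**Theorem 1**

Let $A$ be a black-box algorithm making $T$ evaluations, and let $0<\varepsilon<1$. Consider either

a) mutation and one-point crossover, $\mu=O(1)$, and a uniformly random shift $g$, or

b) mutation and $\alpha$-crossover, $\mu=\log_2n+O(1)$, and a uniformly random symmetry $g$.

There is a blind GA with these components that takes $T\cdot\mathrm{poly}(n,1/\varepsilon)$ steps and has the following property. For every $f$, its run on $f$ can be coupled with the run of $A$ on $f\circ g$ so that, with probability at least $1-\varepsilon$, the GA obtains every function value that $A$ obtains. In particular, both sets of components are complete.

**Proof**

Write $g(y)_i=y_{\pi(i)}\oplus z_i\oplus o_i$. Here $z$ is uniform, and $\pi$ is the identity in case (a) and a uniform permutation in case (b). The controller starts with the chain $u_0$, whose range is empty. It draws $z_i$ and $\pi(i)$ only when $i$ enters the range $K$. In case (b) it draws $\pi(i)$ uniformly from the unused indices, which requires only the label of $i$. By deferred decisions, $g$ has the stated distribution. The random choices of $A$ are drawn once and then fixed.

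Put $M=\lceil(3/\varepsilon)\ln(3(n+1)/\varepsilon)\rceil$. In a *round*, the controller runs $A$ from the beginning. When $A$ asks for its $t$-th string $y_t$, the controller successively creates $M+1$ uniformly random strings and overwrites each on $K$ so that it agrees with $g(y_t)$ there. It keeps the first, whose value we call $v_t$, and compares the others with it. If all have value $v_t$, it returns $v_t$ to $A$. Otherwise it extends the chain by Lemma 3(b) and starts a new round. The GA stops when a round has answered all $T$ requests. Since $K$ grows, there are at most $n+1$ rounds.

Assume first that no routine errs. Within a round, let $q_t$ be the probability that a uniform string agreeing with $g(y_t)$ on $K$ has a value other than $v_t$. We may imagine the first strings for all $T$ requests to be drawn in advance. They determine all $y_t$, $v_t$ and $q_t$. Given these, the round is completed with probability

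$$\prod_t(1-q_t)^M\le\exp\Bigl(-M\sum_tq_t\Bigr).$$

So the completed round has $\sum_tq_t\le\varepsilon/3$, except with probability $(n+1)e^{-M\varepsilon/3}\le\varepsilon/3$.

Condition on the whole run of the GA. The bits $z_i$ with $i\notin K$ are still independent and uniform, so each $g(y_t)$ is uniform outside $K$. By the union bound, $f(g(y_t))=v_t$ holds for all $t$ except with probability $\sum_tq_t$. In that event induction on $t$ shows that $A$, run on $f\circ g$, asks for $y_1,\dots,y_T$ and obtains $v_1,\dots,v_T$.

It remains to keep the total error of the routines below $\varepsilon/3$. Lemma 3(b) is used at most $n$ times, and we allow error $\varepsilon/(6n)$ each time. The other routines are called $O(nTM)$ times. Since $T\le2^n$, they need only $\log(1/\delta)=O(n+\log(1/\varepsilon))$. This gives the bound on the number of steps. Apart from the label strings, $O(1)$ individuals are present at any time. □

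Besides running $A$ at most $n+1$ times, the controller only tests values for equality and does polynomial bookkeeping. Observe also that a blind GA is itself a black-box algorithm. By invariance, Theorem 1(a) thus gives a necessary and sufficient condition. A class of functions can be optimized in polynomially many steps by mutation and one-point crossover if and only if its closure under shifts can be optimized with polynomially many evaluations by some black-box algorithm.

**Theorem 2**

Theorem 1(b) remains true when $\alpha$-crossover is replaced by any gene-wise operator that is not a parity. The constants depend on the operator.

**Proof**

Suppose that $p(c)=\alpha\in(0,1)$ for some $c$. Use $y$ as parent in the places where $c$ has a 1, and $x$ in the others. The result is the $\alpha$-crossover of $x$ and $y$.

Otherwise $p$ is a self-dual Boolean function with $p(0,\dots,0)=0$. By the classification of Post (1941), there are exactly four classes of such functions that contain the projections and are closed under composition: the projections, the parities, the monotone functions among them, and all of them. The last two contain the majority of three arguments. Majority is therefore a fixed composition of copies of $p$, and takes $O(1)$ steps and places. The majority of $x$, $y$ and a uniformly random string is the uniform crossover of $x$ and $y$. So the controller can perform uniform crossover, and Theorem 1(b) applies. □

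## 3 LOWER BOUNDS ON THE POPULATION SIZE

Next we show that the label strings cannot be avoided and that parities are a true exception. Both proofs use the following function.

Let $m\ge3$ and $m\ell\le n$, and let $h_1,\dots,h_\ell\in\{0,1\}^\ell$ be distinct strings, called *keys*. Divide the first $m\ell$ loci into blocks $x[1],\dots,x[m]$ of length $\ell$. Put $F(x)=0$ if $x[m]=h_1$. Otherwise $F(x)$ is a positive integer that encodes exactly the following data:

- the block $x[1]$;
- for each $j<m$, a $j$-th *entry*, which is the pair $(t,x[j+1]_t)$ if $x[j]=h_t$, and is blank if $x[j]$ is not a key.

Thus a key in one block displays one bit of the next block.

The symmetric class of all $F\circ g$ is easy for a black-box algorithm. Flipping each locus of some string identifies the loci of the first block and their bits. Once block $j$ is identified, the algorithm writes $h_t$ into it and flips each unidentified locus in turn. This identifies locus $t$ of block $j+1$ and its bit. An optimum is found within $(n+1)^2$ evaluations.

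A step *hits* the key $h_t$ *at level* $j$ if its child $x$ has $x[j]=h_t$.

**Lemma 4**

Let a blind GA with unbiased operators run on $F$. Let $b\ge2$ be an integer, $a=2b+1$ and $T=2^m$. Suppose that for every level $2\le j\le m-1$, every $0\le\tau<T$ and every history of the first $\tau$ steps, there is a set of at most $b$ keys, called *cheap*, for which the following event has conditional probability at most $\delta$:

(E) some step $\tau'\in(\tau,T]$ hits a key at level $j$ that is not cheap, while steps $\tau+1,\dots,\tau'$ hit at most $a$ different keys at level $j-1$.

Then an optimum is found within $T$ steps with probability at most $mT\delta+T2^{a-\ell}$.

**Proof**

Except with probability $mT\delta$, none of the events (E) occurs. Then every interval of the first $T$ steps with more than $b$ different hits at level $j$ has more than $a$ different hits at level $j-1$. A step hits at most one key per level. So an interval with more than $a$ different hits at level $j$ splits into two intervals with more than $b$ each. By induction on $j$, its length is at least $(2b+2)2^{j-1}$. For $j=m-1$ this exceeds $T$. Hence at most $a$ different keys are hit at level $m-1$.

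We bound the probability of finding an optimum with so few hits. By invariance we may replace $F(x)$ by $F(x\oplus z)$, where $z$ is uniform on block $m$ and zero elsewhere. Fix all random choices of the GA. Until an optimum is found, the values depend on $z$ only through the at most $a$ bits addressed by the keys hit at level $m-1$. Listed in order of first use, these bits have at most $2^a$ possible values, and they determine the children up to and including the first optimum. So success is possible for at most $T2^a$ of the $2^\ell$ values of $z$. □

**Theorem 3**

Suppose that $m=\lfloor\sqrt{n/2^\mu}/16\rfloor\ge\log_2n$. There is a symmetric class, solved by a black-box algorithm in $(n+1)^2$ evaluations, on which every blind GA with population size $\mu$ and arbitrary unbiased operators finds an optimum within $2^m$ steps with probability at most $2^{-m}$.

**Proof**

Let $\ell$ be the power of two with $128\cdot2^\mu m\le\ell<256\cdot2^\mu m$, so that $m\ell\le n$. Take as keys the rows of a Hadamard matrix, identifying bits with signs $\pm1$. By invariance it suffices to consider $F$ itself. We apply Lemma 4 with $b=4\cdot2^\mu$.

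Fix $j$, $\tau$ and the history. Put two loci of block $j$ in the same *cell* if every member of the current population has equal bits at them. There are at most $2^\mu$ cells. Let $\Pi$ be the orthogonal projection of $\mathbb R^\ell$ onto the vectors that are constant on cells. The vectors $h_t/\sqrt\ell$ form an orthonormal basis, so $\sum_t\|\Pi h_t\|_2^2\le2^\mu\ell$. Call $h_t$ cheap if $\|\Pi h_t\|_2^2>\ell/4$. At most $b$ keys are cheap.

Let $h_t$ not be cheap, and let $k_C$ count its minority sign in cell $C$. By the Cauchy–Schwarz inequality,

$$\sum_Ck_C=\tfrac12\bigl(\ell-\|\Pi h_t\|_1\bigr)\ge\ell/4 .$$

Let $\pi$ be a uniformly random permutation of the loci of block $j$ that preserves each cell. Write $(\pi y)_i=y_{\pi(i)}$. For every fixed $y$,

$$\mathbb P[\pi y=h_t]\le\prod_C\binom{|C|}{k_C}^{-1}\le2^{-\ell/4}.\tag{1}$$

The permutation $\pi$ fixes every member of the current population. By invariance, the probability of (E) is unchanged if we continue the run on $x\mapsto F(\pi x)$ and judge the hits of a child $x$ by $\pi x$. Fix all remaining random choices of the GA, which are independent of $\pi$. If (E) occurs, consider the first hit of a non-cheap key at level $j$ after $\tau$. The children up to and including this step are determined by two lists:

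1) the positions $\pi(t)$ for the at most $a$ keys $h_t$ hit at level $j-1$, in order of first use;
2) for each cheap key, the time of its first hit at level $j$ after $\tau$, or a mark that there is none.

Indeed, only entries $j-1$ and $j$ of a value depend on $\pi$. The first list gives entry $j-1$. The second gives entry $j$, since a repeated hit is recognized by comparing block $j$ with that of the child that made the first hit.

There are at most $\ell^a(T+1)^b$ pairs of lists. Summing (1) over these pairs, the steps and the keys, we may take

$$\delta=\ell^a(T+1)^b\,T\ell\,2^{-\ell/4}.$$

We have $m\ell\le n\le2^m$, $T+1\le2^{2m}$ and $a\le9\cdot2^\mu$. Therefore

$$\log_2(mT\delta)\le m(3+a+2b)-\ell/4\le m(3+17\cdot2^\mu-32\cdot2^\mu)\le-12m .$$

Also $T2^{a-\ell}\le2^{-12m}$, and Lemma 4 completes the proof. □

For $\mu\le\log_2n-3\log_2\log_2n$ and large $n$ the theorem applies, and $2^m$ exceeds every polynomial in $n$. So no unbiased operators are complete with that population size. For constant $\mu$, which includes Example 2, the bound is $2^{\Omega(\sqrt n)}$. By Theorem 1(a), mutation and one-point crossover solve the same class in polynomially many steps with a constant population.

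**Theorem 4**

Let $n$ be sufficiently large and $m=\lfloor(n/12)^{1/4}\rfloor$. There is a symmetric class, solved by a black-box algorithm in $(n+1)^2$ evaluations, on which every blind GA that has population size at most $m$ and uses only mutation and parities finds an optimum within $2^m$ steps with probability at most $2^{-m}$.

**Proof**

Let $\ell=12m^3$. Choose the keys so that every sum modulo 2 of between 1 and $m+1$ of them has at least $\ell/4$ zeros and at least $\ell/4$ ones. Independent uniform keys fail this with probability at most $2(\ell+1)^{m+1}e^{-\ell/8}<1$. We apply Lemma 4 with $b=m$.

Fix $j$, $\tau$ and the history. Let $V$ be the span over $\mathbb F_2$ of the $j$-th blocks of the current population, so $\dim V\le m$. For a set $U$ of loci of this block, the *image* of a vector is its restriction to the loci outside $U$, taken modulo the all-ones vector. Call a key cheap if its image lies in the image of $V$. If $|U|<\ell/4$, any $m+1$ keys have linearly independent images, so at most $m$ keys are cheap.

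We construct $U$, starting from the empty set. Suppose that some $h_t\oplus v$ with $v\in V$ is not constant outside $U$, but one of the two bits occurs there fewer than $m^2$ times. Add the loci carrying that bit to $U$. If $h_t$ was not cheap, it becomes cheap, and cheap keys remain so. If it was cheap, a non-zero element of the image of $V$ becomes zero, so the dimension of that image falls. After $2m+1$ additions we would still have $|U|<\ell/4$, and each of the two cases could have occurred at most $m$ times. So the process stops earlier. In the end at most $m$ keys are cheap, and outside $U$ every $h_t\oplus v$ either is constant or has at least $m^2$ zeros and $m^2$ ones.

Draw in advance, for each step after $\tau$, the mask that is added to the parent if that step is a mutation. For the first step of the run the mask is the uniform child itself. Apply to all these masks one uniformly random permutation $\pi$ of the loci of block $j$ outside $U$. This leaves their joint distribution unchanged. Now fix the unpermuted masks and the random choices of the controller. Block $j$ of each later individual has the form $v\oplus\pi e$, where $v\in V$ and $e$ is a sum of unpermuted mask blocks. Both $v$ and $e$, and all other blocks, are determined by the decisions of the controller.

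A hit of $h_t$ at level $j$ means $\pi e=h_t\oplus v$. If the right side is constant outside $U$, the truth of this equation does not depend on $\pi$. Otherwise call the hit *lucky*. For fixed $e,v,t$ a lucky hit has probability at most $2^{-m^2}$. Every hit of a non-cheap key is lucky.

If (E) occurs, then the decisions up to the first lucky hit are determined by the list of at most $a$ positions $\pi(t)$ addressed from level $j-1$. Summing over these lists, the steps and the keys, we may take $\delta=\ell^{a}T\ell\,2^{-m^2}$. Hence $mT\delta+T2^{a-\ell}\le 2^{-m^2+O(m\log m)}$, which is at most $2^{-m}$ for large $n$. □

## SUMMARY

We asked which components let a GA on bit strings match every black-box algorithm up to a polynomial, on classes that are invariant under the symmetries of its operators. Mutation and one-point crossover suffice with a constant population. For gene-wise operators, taken together with mutation, Theorems 2–4 give a dichotomy. If the operator is not a parity, the threshold for completeness is $(1+o(1))\log_2n$ individuals, and no other unbiased operators lower it, whatever the number of parents. If it is a parity, which includes having no recombination at all, then even $(n/12)^{1/4}$ individuals do not suffice.

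The positive results concern what the operators permit. They use exact function values and a controller with memory, their polynomials are large, and they make no claim about familiar rules such as proportional or tournament selection. The lower bounds cover all such rules. We have not treated parities with larger populations.

## LITERATURE

Blum, A., Hellerstein, L. and Littlestone, N. (1995), Learning in the Presence of Finitely or Infinitely Many Irrelevant Attributes, Journal of Computer and System Sciences 50, 32–40.

Borodin, A. and Cook, S. (1982), A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation, SIAM Journal on Computing 11, 287–297.

Brandenberger, A., Doron-Arad, I. and Mossel, E. (2026), Genetic Algorithms with Optimization Guided Operators, arXiv:2606.12279.

Bulanova, N. and Buzdalov, M. (2018), Better Fixed-Arity Unbiased Black-Box Algorithms, arXiv:1804.05443.

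Castle, W.E. (1921), An Improved Method of Estimating the Number of Genetic Factors Concerned in Cases of Blending Inheritance, Science 54, 223.

Doerr, B., Doerr, C. and Kötzing, T. (2014), Unbiased Black-Box Complexities of Jump Functions, arXiv:1403.7806.

Doerr, B., Johannsen, D., Kötzing, T., Lehre, P.K., Wagner, M. and Winzen, C. (2011), Faster Black-Box Algorithms Through Higher Arity Operators, Proceedings of FOGA 2011, arXiv:1012.0952.

Doerr, B. and Winzen, C. (2012), Reducing the Arity in Unbiased Black-Box Complexity, arXiv:1203.4111.

Doerr, B. and Winzen, C. (2014), Playing Mastermind with Constant-Size Memory, Theory of Computing Systems 55, 658–684.

Droste, S., Jansen, T. and Wegener, I. (2006), Upper and Lower Bounds for Randomized Search Heuristics in Black-Box Optimization, Theory of Computing Systems 39, 525–544.

Eiben, A.E., Aarts, E.H.L. and van Hee, K.M. (1991), Global Convergence of Genetic Algorithms: a Markov Chain Analysis, Parallel Problem Solving from Nature, LNCS 496, Springer.

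Eiben, A.E., Raué, P.-E. and Ruttkay, Zs. (1994), Genetic Algorithms with Multi-Parent Recombination, Parallel Problem Solving from Nature III, LNCS 866, Springer.

Jansen, T. and Wegener, I. (2005), Real Royal Road Functions – Where Crossover Provably Is Essential, Discrete Applied Mathematics 149, 111–125.

Lehre, P.K. and Witt, C. (2012), Black-Box Search by Unbiased Variation, Algorithmica 64, 623–642.

Post, E.L. (1941), The Two-Valued Iterative Systems of Mathematical Logic, Princeton University Press.

Rowe, J.E. and Vose, M.D. (2011), Unbiased Black Box Search Algorithms, Proceedings of GECCO 2011, ACM.
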